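# The cost of numerical prolongation in model-free symmetry discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Lie symmetries of a solution of an unknown differential equation can be estimated from scattered samples by prolongating the data to jet space and computing a numerical nullspace. Kreider, Harlim and Huang perform $p$ prolongations by repeated moving least squares fits of degree $\ell$. They state the error bound $N(\log N/N)^{\ell/d}$ for $N$ random samples in $d$ variables. This work shows that each prolongation costs one order of accuracy.

We consider smooth scalar solutions on a box, $1\le p<\ell$, sampling densities bounded above and below, and stencils whose size is a large multiple of $\log N$. The error is then $O((\log N/N)^{(\ell-p)/d})$ with high probability. Under a pointwise nondegeneracy condition, this exponent is attained along a subsequence by a continuous density arbitrarily close to uniform. The stated bound therefore holds for all densities in this class exactly when $p\le d$. Under the same condition and exactly uniform sampling, the error is at least $N^{-(\ell-p)/d-1/2-o(1)}$. This contradicts the stated bound when $p>3d/2$, and it is the exact rate when $d\le2$ and $\ell-p$ is odd. The lower bounds concern this algorithm only. Raising its degree to $\ell+p$ gives the stated bound without the factor $N$.

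## 1 Introduction

Continuous symmetries reduce the order of differential equations, single out self-similar solutions, and lead to conservation laws [2]. Their infinitesimal generators solve a linear invariance condition in jet space, whose coordinates are the variables together with their derivatives. When only samples of a solution are known, the derivatives must be estimated, and the accuracy of the generators depends on how this is done.

Several data-driven methods reduce symmetry discovery to a nullspace computation. Lie PCA uses estimated tangent spaces of a point cloud [3]. For differential equations, the method of [4] uses a neural surrogate, and that of [5] takes sampled jets as input. Kreider, Harlim and Huang [1] gave a method for scattered data together with a convergence analysis. They apply Generalized Moving Least Squares (GMLS) of degree $\ell$ repeatedly, each time to the output of the previous step. For the computed jets, and for the principal angles $\Theta$ between the computed and true nullspaces, they state

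$$
\max_i|\tilde z_i^{(k)}-z_i^{(k)}|=O\big((\log N/N)^{\ell/d}\big),\qquad 1\le k\le p, \tag{1}
$$

$$
\|\sin\Theta\|_2=O\big(N(\log N/N)^{\ell/d}\big). \tag{2}
$$

These are Lemma 4.1 and Theorem 4.2 of [1]. They are stated for uniform sampling, and a subsequent remark extends the theorem to bounded densities. The experiments in [1] suggest that (2) is conservative.

A single GMLS fit of radius $h$ approximates $k$th derivatives to order $h^{\ell+1-k}$ [6]; see [7] for random nodes and [8] for tangent spaces. It is classical that difference formulas lose local accuracy on irregular grids. It is also classical that this loss can disappear from a global quantity, a phenomenon called supraconvergence [9]. The nullspace is computed from an average over all samples, so pointwise estimates do not determine its accuracy.

In this work, we determine how much of the loss survives the average. We take scalar solutions on a box, $1\le p<\ell$, and densities bounded above and below. The stencils have $\mathfrak K$ points, with $C_0\log N\le\mathfrak K=o(N)$, and we put $h=(\mathfrak K/N)^{1/d}$. The following statements hold with probability tending to one.

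1. The nullspace error is $O(h^{\ell-p})$ (Theorem 4.1). For $\mathfrak K\asymp\log N$, this improves (2) when $p\le d$.
2. Under the nondegeneracy Assumption 5.1, the order $h^{\ell-p}$ is attained by $N$-dependent densities arbitrarily close to uniform. One fixed continuous density attains it along a subsequence, up to a logarithm (Theorem 5.1). Thus (2) fails for bounded densities when $p>d$.
3. Under the same assumption, let $\mathfrak K\asymp\log N$ and fix any continuous density. Then (1) fails for every $k\ge2$, and the nullspace error is at least $N^{-(\ell-p)/d-1/2-o(1)}$ (Theorem 5.2). Thus (2) fails even for uniform sampling when $p>3d/2$.
4. The last rate is exact if, in addition, the density is Lipschitz, $d\le2$ and $\ell-p$ is odd (Theorem 4.2).

For instance, take $u=e^x$, two prolongations, cubic fits and uniform samples. The error is $N^{-3/2+o(1)}$, whereas (2) predicts $N^{-2+o(1)}$.

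The main step is to construct an arbitrarily small, localized change of the sampling density that biases the averaged error. We compute the bias for isolated clusters and continue it analytically back to nearly constant densities. Such small changes also occur by chance in a uniform sample. To exploit them, we combine two known devices for bounding fluctuations from below: conditioning outside separated cells [10], and a change of measure [11].

In §2 and §3, we review the invariance condition and the algorithm. Upper bounds are proved in §4 and lower bounds in §5. Examples follow in §6, and a discussion in §7.

## 2 Lie symmetries of a solution manifold

Let $\Omega\subset\mathbb R^d$ be a closed box, and let $u$ be a real function defined near $\Omega$. Put
$$
F_k(x)=(\partial^Ju(x))_{|J|\le k},\qquad z^{(k)}(x)=(x,F_k(x)).
$$
The image of $z^{(k)}$ is the prolongated solution manifold $\mathscr S^{(k)}$. Its induced metric is $g_k=I+DF_k^\top DF_k$.

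We fix an ansatz of smooth generators
$$
X_{\mathbf c}=\xi_{\mathbf c}(x,u)\cdot\nabla_x+\eta_{\mathbf c}(x,u)\,\partial_u,
$$
linear in $\mathbf c\in\mathbb R^K$. The $p$th prolongation of $X_{\mathbf c}$ at a point $z$ of jet space is $\mathbf L(z)\mathbf c$, where $\mathbf L$ is a known smooth matrix function [2]. Let $\Pi(x)$ be the orthogonal projector onto the normal space of $\mathscr S^{(p)}$ at $z^{(p)}(x)$. Define
$$
\mathbf A(x)=\mathbf L(z^{(p)}(x))^\top\,\Pi(x)\,\mathbf L(z^{(p)}(x)),\qquad
\mathfrak g=\bigcap_{x\in\Omega}\ker\mathbf A(x).
$$
Thus $\mathfrak g$ consists of the generators whose prolongations are tangent to $\mathscr S^{(p)}$. We write $r=\dim\mathfrak g$.

If a plane is the graph of a matrix $M$, its normal projector is given by
$$
\Pi(\xi,\eta)=(-M^\top\omega,\ \omega),\qquad \omega=(I+MM^\top)^{-1}(\eta-M\xi). \tag{3}
$$

## 3 Numerical approximation

We recall the algorithm of [1], in exact arithmetic and with orthonormal frames. The data are $\tilde z_i^{(0)}=(x_i,u(x_i))$ for $1\le i\le N$, and we write $z_i^{(k)}=z^{(k)}(x_i)$. For each level $k=0,\dots,p$ and each $i$, the following steps are performed.

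1. The stencil consists of the $\mathfrak K$ points $\tilde z_j^{(k)}$ nearest to $\tilde z_i^{(k)}$, with ties broken by index.
2. The initial plane $T$ is spanned by the $d$ leading left singular vectors of the displacements $\tilde z_j^{(k)}-\tilde z_i^{(k)}$ in the stencil.
3. A polynomial $\pi:T\to T^\perp$ of degree $\ell$ is fitted to the displacements by least squares, and $T$ is replaced by the graph of $D\pi(0)$. This refinement is done at least once. We allow any stopping rule that depends only on the stencil.
4. The final plane is written as the graph of a matrix $\tilde M_{k,i}$ over the $x$-variables. If $k<p$, its rows of order $k$ are appended to $\tilde z_i^{(k)}$ as derivatives of order $k+1$, which gives $\tilde z_i^{(k+1)}$.

A mixed derivative occurs in several entries of $\tilde M_{k,i}$. We allow any fixed choice or average of these entries.

Let $\tilde\Pi_i$ be the normal projector of the final plane at level $p$, and let $\tilde{\mathbf L}_i=\mathbf L(\tilde z_i^{(p)})$. The numerical nullspace is spanned by the eigenvectors for the $r$ smallest eigenvalues of
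$$
\tilde{\mathbf A}=\frac1N\sum_{i=1}^N\tilde{\mathbf L}_i^\top\tilde\Pi_i\tilde{\mathbf L}_i .
$$
This is the matrix $\tilde{\mathbf P}\tilde{\mathbf P}^\top/N$ of [1]. We denote by $\Theta$ the principal angles between the numerical nullspace and $\mathfrak g$.

## 4 Error analysis

The following assumption is in force throughout.

**Assumption 4.1.** We have $1\le p<\ell$, $u\in C^{\ell+1}$ and $0<r<K$. The $x_i$ are i.i.d. on $\Omega$ with a density $\rho$ satisfying $0<\rho_-\le\rho\le\rho_+$. The stencil size satisfies $C_0\log N\le\mathfrak K=o(N)$, where $C_0$ is the constant in Lemma 4.1.

All statements are for sufficiently large $N$. Constants may depend on $u,\Omega,\ell,p,\rho_\pm$ and the ansatz, but not on $N$ or $\mathfrak K$. We write $\mathbb P_\ell$ for the polynomials of degree at most $\ell$ on $\mathbb R^d$, and $\|q\|$ for the Euclidean norm of the coefficients of $q$. By compactness, for each fixed $t$,
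$$
\sup_{q\in\mathbb P_\ell,\ \|q\|=1}\operatorname{vol}\{y:|y|\le t,\ |q(y)|\le\alpha\}\to0\qquad\text{as }\alpha\to0. \tag{4}
$$

### 4.1 Accuracy of the prolongated data

The stencils depend on the errors made at earlier levels, so we first control all possible stencils at once.

**Lemma 4.1.** *There are constants $C_0,C_1,c,\gamma>0$ and an event $\mathcal G$ of probability at least $1-1/N$ on which the following hold.*

*(a) Every ball of radius $C_1h$ centered in $\Omega$ contains at least $\mathfrak K$ samples. For $t\ge1$, every ball of radius $th$ contains at most $Ct^d\mathfrak K$ samples.*

*(b) Put $C_2=C_1(1+\max_{k\le p}\operatorname{Lip}z^{(k)})$. For every $i$ and every set $I$ of $\mathfrak K$ samples within $C_2h$ of $x_i$,*
$$
\frac1{\mathfrak K}\sum_{j\in I}q\Big(\frac{x_j-x_i}h\Big)^2\ge c\|q\|^2,\qquad q\in\mathbb P_\ell .
$$

*(c) The matrix $\mathbf A_N=N^{-1}\sum_i\mathbf A(x_i)$ has kernel $\mathfrak g$, and its other eigenvalues are at least $\gamma$.*

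*Proof.* Partition $\Omega$ into congruent boxes with sides between $\alpha h/2$ and $\alpha h$, where $\alpha\le1$ is chosen below. Let $\mathcal G$ be the event that each box $b$ contains between $\rho_-N|b|/2$ and $2\rho_+N|b|$ samples. Then (a) holds with constants independent of $\alpha$.

For (b), let $\|q\|=1$. If a box meets the ball in (b) at a point where the rescaled polynomial has modulus at most $\alpha$, then its modulus is at most $C\alpha$ on the whole box. By (4), we can fix $\alpha$ so small that these boxes contain at most $\mathfrak K/2$ samples in total. This gives (b) with $c=\alpha^2/2$.

For (c), continuity gives $\mathbf A_N\succeq(\rho_-/2)\int_\Omega\mathbf A-o(1)I$. The integral has kernel $\mathfrak g$, and $\mathbf A_N$ vanishes on $\mathfrak g$.

Finally, Chernoff's inequality gives $\mathbb P(\mathcal G^c)\le2N\exp(-c\alpha^d\mathfrak K)$. This is at most $1/N$ when $C_0$ is large. ∎

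For values $f_j$ at the samples, let $(G_kf)_i$ be the gradient at $x_i$ of the polynomial in $\mathbb P_\ell$ fitted to the pairs $(x_j,f_j)$ over the level-$k$ stencil of $i$. On vectors and tensors, $G_k$ acts componentwise. For stencils covered by Lemma 4.1(b), $G_k$ has norm $O(h^{-1})$ in the maximum norm.

To describe the first truncation error, write $\mathscr S^{(0)}$ near $z^{(0)}(x)$ as a graph over its tangent plane, with height measured along the upward unit normal. Let $H_x$ be the homogeneous Taylor term of degree $\ell+1$ of this height function. Put
$$
B_x(\xi)=\sqrt{1+|\nabla u(x)|^2}\;H_x\big(\xi,\nabla u(x)\cdot\xi\big),\qquad
e_i=\big(G_0[B_{x_i}(\cdot-x_i)]\big)_i .
$$
The coefficients of $B_x$ are analytic functions of the $(\ell+1)$-jet of $u$ at $x$.

**Lemma 4.2.** *Let $0\le k\le p$, and write $\tilde z_j^{(k)}-z_j^{(k)}=(0,\varepsilon_j)$. On $\mathcal G$, the level-$k$ stencil of $i$ lies within $C_2h$ of $x_i$, and*
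$$
|\varepsilon_i|\le Ch^{\ell+1-k},\qquad|\tilde M_{k,i}-DF_k(x_i)|\le Ch^{\ell-k}. \tag{5}
$$
*If $u\in C^{\ell+2}$, then*
$$
\tilde M_{k,i}-DF_k(x_i)=
\begin{cases}
e_i+O(h^{\ell+1}),&k=0,\\
(G_k\varepsilon)_i+O(h^{\ell+1-k}),&k\ge1.
\end{cases} \tag{6}
$$

*Proof.* We use induction on $k$. Put $n=\ell+1-k\ge2$, so that $F_k\in C^n$. The bound $|\varepsilon_j|\le Ch^n$ is trivial for $k=0$, and otherwise follows from the slope bounds at earlier levels. The $\mathfrak K$ samples supplied by Lemma 4.1(a) then lie within $C_2h$ of $\tilde z_i^{(k)}$ in jet space. Hence so does the stencil, and Lemma 4.1(b) applies to it.

Let $M=DF_k(x_i)$ and $\iota\xi=(\xi,M\xi)$, and let $T^*$ be the range of $\iota$. The displacements equal $\iota(x_j-x_i)+O(h^2)$. Their second moment matrix, divided by $h^2$, is within $O(h)$ of a matrix with range $T^*$ whose nonzero eigenvalues are bounded below. By the Davis–Kahan theorem [12], the initial plane is within $O(h)$ of $T^*$.

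Consider one refinement from any plane $T$ within $C'h$ of $T^*$. Let $P$ and $P^\perp$ be the projectors onto $T$ and $T^\perp$. With $z_i^{(k)}$ as origin, $\mathscr S^{(k)}$ is locally the graph of a map $H:T\to T^\perp$ that is as smooth as $F_k$. Moreover $DH=O(h)$ within distance $O(h)$ of the origin. Put $\bar\varepsilon_j=(0,\varepsilon_j-\varepsilon_i)$. The tangential and normal parts of the $j$th displacement satisfy
$$
\tau_j=P\iota(x_j-x_i)+O(h^2),\qquad s_j=H(\tau_j)+P^\perp\bar\varepsilon_j+O(h^{n+1}).
$$
Write $H(\tau_j)=H^0(\tau_j)+\vartheta_j$, where $H^0$ is a Taylor polynomial of degree between $n-1$ and $\ell$, and $\vartheta_j=O(h^n)$. The fit reproduces $H^0$.

In the coordinates on $T$ given by $P\iota$, the nodes $\tau_j/h$ are within $O(h)$ of $(x_j-x_i)/h$. By Lemma 4.1(b), the map from data to fitted gradient therefore differs from $G_k$ by $O(1)$ in norm. Since $P\iota+DH(0)P\iota=\iota$, the new plane is the range of $\iota+E$, where
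$$
E=\big(G_k[P^\perp\bar\varepsilon+\vartheta]\big)_i+O(h^n).
$$
Thus $|E|\le Ch^{n-1}$, and for small $h$ this constant $C$ does not depend on $C'$. If $C'$ is large, the new plane is again within $C'h$ of $T^*$. The formula therefore holds after any number of refinements.

Put $\Gamma(\xi,\eta)=\eta-M\xi$. The slope of the new plane is $M+\Gamma E+O(|E|^2)$, and $|E|^2=O(h^n)$. This proves (5).

For (6), note that $\Gamma$ vanishes on $T^*$, so $\Gamma P^\perp\bar\varepsilon_j=\varepsilon_j-\varepsilon_i+O(h^{n+1})$. Also, $G_k$ annihilates constants. Now let $u\in C^{\ell+2}$. If $k\ge1$, take $H^0$ of degree $n\le\ell$, so that $\vartheta_j=O(h^{n+1})$. If $k=0$, then $H^0$ has degree $\ell$. The Taylor coefficients of $H$ depend smoothly on $T$, so $\Gamma\vartheta_j=B_{x_i}(x_j-x_i)+O(h^{\ell+2})$. ∎

**Theorem 4.1.** *With probability at least $1-1/N$,*
$$
\max_i|\tilde z_i^{(k)}-z_i^{(k)}|\le Ch^{\ell+1-k}\quad(1\le k\le p),\qquad\|\sin\Theta\|_2\le Ch^{\ell-p}.
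$$

*Proof.* On $\mathcal G$, Lemma 4.2 gives the first bound and $\|\tilde{\mathbf A}-\mathbf A_N\|_2\le Ch^{\ell-p}$. By Lemma 4.1(c), all but the $r$ smallest eigenvalues of $\tilde{\mathbf A}$ exceed $\gamma/2$. Hence
$$
\|\sin\Theta\|_2\le\frac2\gamma\max_{\mathbf c\in\mathfrak g,\ |\mathbf c|=1}|\tilde{\mathbf A}\mathbf c|. \tag{7}
$$
Since $\mathbf A_N\mathbf c=0$ for $\mathbf c\in\mathfrak g$, the second bound follows. ∎

**Remark 1.** The proof of (1) in [1] treats the fitted tangent map as a fixed function evaluated at a perturbed point. However, the fit itself is computed from perturbed data. This produces the term $G_k\varepsilon$ in (6), which carries a factor $h^{-1}$.

**Remark 2.** The hypothesis in [1] that $\mathscr S^{(p)}$ is $C^{\ell+1}$ means that $u\in C^{\ell+p+1}$. Theorem 4.1 may then be applied with degree $\ell+p$. For $\mathfrak K\asymp\log N$, this gives (1), and it gives (2) without the factor $N$.

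### 4.2 The leading error and its cancellation

From now on, let $u\in C^{\ell+2}$. Fix $\mathbf c\in\mathfrak g$ and $\mathbf v\in\mathbb R^K$, and put
$$
\zeta_i=\mathbf v^\top\tilde{\mathbf L}_i^\top\tilde\Pi_i\tilde{\mathbf L}_i\mathbf c,\qquad
Z=\frac1N\sum_i\zeta_i=\mathbf v^\top\tilde{\mathbf A}\mathbf c .
$$
Let $\omega(x)=(\omega_J(x))_{|J|\le p}$ be the vector associated by (3) with $\Pi(x)\mathbf L(z^{(p)}(x))\mathbf v$. For each $x$, define the constant-coefficient differential operator
$$
\mathcal D_x=-\big(\xi_{\mathbf c}(x,u(x))\cdot\nabla\big)\sum_{|J|=p}\omega_J(x)\,\partial^J .
$$

**Lemma 4.3.** *There are linear functionals $\Lambda_x$ on tensors of order $p+1$, continuous in $x$, such that $\Lambda_x(\nabla^{p+1}f)=\mathcal D_xf$ and, on $\mathcal G$,*
$$
\zeta_i=\Lambda_{x_i}\big((G_p\cdots G_1e)_i\big)+O(h^{\ell-p+1}). \tag{8}
$$

*Proof.* Put $\Delta_i=\tilde M_{p,i}-DF_p(x_i)$. The rule for mixed derivatives is a fixed linear map on components, so it commutes with each $G_k$. By induction in (6), the rows of $\Delta_i$ of order $p$ are a fixed linear image of $(G_p\cdots G_1e)_i$, up to $O(h^{\ell-p+1})$. This linear map sends $\nabla^{p+1}f$ to $(\nabla\partial^Jf)_{|J|=p}$. The other rows of $\Delta_i$, and the error in $\tilde{\mathbf L}_i$, are $O(h^{\ell-p+1})$.

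The prolongation of $X_{\mathbf c}$ is tangent to $\mathscr S^{(p)}$. Hence (3) gives
$$
\zeta_i=-\omega(x_i)^\top\Delta_i\,\xi_{\mathbf c}(x_i,u(x_i))+O(h^{\ell-p+1}),
$$
which is (8). ∎

It is convenient to redefine $\zeta_i$ outside $\mathcal G$. We restrict every neighbor search to samples whose $x$-distance from the center is at most $C_2h$. We set $\zeta_i=0$ if its computation is then undefined, or if it gives $|\zeta_i|>Ch^{\ell-p}$. For large $C$, nothing changes on $\mathcal G$. With $R=(p+2)C_2$, we now always have
$$
|\zeta_i|\le Ch^{\ell-p},\qquad\zeta_i\text{ depends only on the samples within }Rh\text{ of }x_i. \tag{9}
$$
We keep the notation $Z$ for the average of the $\zeta_i$.

On $\mathcal G$, for samples $x_j,x_{j'}$ within $O(h)$ of a point $x$, (5) also gives
$$
|\tilde z_j^{(k)}-\tilde z_{j'}^{(k)}|=|x_j-x_{j'}|_{g_k(x)}+O(h^2). \tag{10}
$$

The next result is a random analogue of the familiar parity gain for centered differences.

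**Theorem 4.2.** *Let $u\in C^{\ell+2}$, let $\rho$ be a fixed Lipschitz density, and let $\ell-p$ be odd. Then*
$$
\mathbb E\big[\|\sin\Theta\|_2\,\mathbf 1_{\mathcal G}\big]\le Ch^{\ell-p}\big(\mathfrak K^3h+\mathfrak KN^{-1/2}\big),
$$
*where $C$ also depends on $\rho$. In particular, if $\mathfrak K=O(\log N)$ and $\epsilon>0$, then with probability tending to one,*
$$
\|\sin\Theta\|_2\le N^{-(\ell-p)/d-\min(1/2,\,1/d)+\epsilon}.
$$

*Proof.* By (7), it suffices to bound $\mathbb E[|Z|\mathbf 1_{\mathcal G}]$ for $\mathbf c$ and $\mathbf v$ in fixed bases. Let $\zeta_i^*$ be the main term of (8), with every $B_{x_j}$ replaced by $B_{x_i}$ and every level-$k$ stencil selected in the constant metric $g_k(x_i)$. We localize and truncate it as above, so that it satisfies (9).

By (10), on $\mathcal G$ the two selections of stencils agree unless there is a near tie. This means that there are samples $x_j,x_{j'},x_{j''}$ within $Rh$ of $x_i$, with $j'\ne j''$, such that for some $k$
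$$
\big|\,|x_{j'}-x_j|_{g_k(x_i)}-|x_{j''}-x_j|_{g_k(x_i)}\big|\le Ch^2 .
$$
This confines one sample to a set of volume $O(h^{d+1})$ determined by the others. By a union bound, a near tie has probability $O(\mathfrak K^3h)$. Since $B_x$ is Lipschitz in $x$, we obtain
$$
\mathbb E\big[|\zeta_i-\zeta_i^*|\mathbf 1_{\mathcal G}\big]\le Ch^{\ell-p}\,\mathfrak K^3h .
$$

Next, condition on $x_i$. Except with probability $O(h)$, the ball of radius $Rh$ about $x_i$ lies in $\Omega$. Reflect the samples in this ball through $x_i$. The stencils defining $\zeta_i^*$ are preserved, each of the $p+1$ gradients changes sign, and $B_{x_i}$ is multiplied by $(-1)^{\ell+1}$. Since $\ell-p$ is odd, $\zeta_i^*$ changes sign. The reflection changes the law of the other samples by $O(Nh^{d+1})=O(\mathfrak Kh)$ in total variation. Therefore $|\mathbb E\zeta_i^*|\le Ch^{\ell-p}\mathfrak Kh$.

Finally, resampling one point changes only those $\zeta_i^*$ with $x_i$ within $Rh$ of its old or new position. Their number has second moment $O(\mathfrak K^2)$. The Efron–Stein inequality [13] bounds a variance by half the sum of the mean squared changes under such resamplings. It gives
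$$
\operatorname{Var}\Big(\frac1N\sum_i\zeta_i^*\Big)\le Ch^{2(\ell-p)}\mathfrak K^2/N .
$$
The three estimates prove the first claim, and Markov's inequality gives the second. ∎

## 5 Lower bounds

The lower bounds require the following condition at a single point.

**Assumption 5.1.** We have $u\in C^{\ell+2}$, and there are an interior point $x^*$ of $\Omega$ and vectors $\mathbf c\in\mathfrak g$, $\mathbf v\in\mathbb R^K$ such that
$$
B_{x^*}\ne0,\qquad\xi_{\mathbf c}(x^*,u(x^*))\ne0,\qquad\omega_J(x^*)\ne0\ \text{ for some }|J|=p .
$$

The last two conditions say that $\mathcal D_{x^*}\ne0$. We may take $\mathbf v\perp\mathfrak g$, since adding an element of $\mathfrak g$ to $\mathbf v$ does not change $\omega$. Let $\mathsf P$ be the projector onto the numerical nullspace. It commutes with $\tilde{\mathbf A}$, so on $\mathcal G$
$$
|Z|=\big|(\mathsf P\mathbf v)^\top\tilde{\mathbf A}\mathbf c+\mathbf v^\top\tilde{\mathbf A}(I-\mathsf P)\mathbf c\big|\le C\|\sin\Theta\|_2 . \tag{11}
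$$
It therefore suffices to bound $|Z|$ from below. We first study the limit of (8) for large stencils.

### 5.1 A continuum model

Fix $x\in\Omega$, and abbreviate $g_k(x),B_x,\Lambda_x,\mathcal D_x$ to $g_k,B,\Lambda,\mathcal D$. Call a function $\varrho$ on $\mathbb R^d$ *admissible with constant $\kappa$* if $0\le\varrho\le\kappa$ and every ball of radius $\kappa$ has $\varrho$-mass at least one.

The continuum stencil $\nu_{k,y}$ is the restriction of the measure with density $\varrho$ to the smallest $g_k$-ball about $y$ of mass one. Let $(G_k^\varrho f)(y)$ be the gradient at $y$ of the $L^2(\nu_{k,y})$-projection of $f$ onto $\mathbb P_\ell$. By (4), the Gram matrices of these projections, in monomials centered at $y$, are uniformly invertible. Define
$$
e^\varrho(y)=\big(G_0^\varrho[B(\cdot-y)]\big)(y),\qquad
\zeta^\varrho=\Lambda\big(G_p^\varrho\cdots G_1^\varrho e^\varrho\big).
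$$
These functions are bounded. If $\varrho$ is constant, then $e^\varrho$ is constant and $\zeta^\varrho=0$.

For two admissible functions $\varrho,\varrho'$, the stencil balls about $y$ are nested, say $U\subset U'$. Both stencils have mass one, so
$$
\|\varrho\mathbf 1_U-\varrho'\mathbf 1_{U'}\|_{L^1}\le2\|\varrho-\varrho'\|_{L^1(U)}.
$$
Induction over the levels gives
$$
|\zeta^\varrho(y)-\zeta^{\varrho'}(y)|\le C_\kappa\int_{|y'-y|\le C_\kappa}|\varrho-\varrho'|\,dy' . \tag{12}
$$
The same bound holds for the intermediate fields $G_k^\varrho\cdots G_1^\varrho e^\varrho$. Applied to translates of $\varrho$, it shows that all these fields are continuous.

Suppose that $\varrho-\lambda\in L^1$ for a constant $\lambda>0$. By (12), the *total bias*
$$
S_x(\varrho)=\int_{\mathbb R^d}\zeta^\varrho\varrho\,dy
$$
converges absolutely, and for two such functions
$$
|S_x(\varrho)-S_x(\varrho')|\le C_\kappa\|\varrho-\varrho'\|_{L^1}. \tag{13}
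$$

The next lemma provides an isolated cluster with nonzero bias. For a probability measure $\nu$, let $\pi_\nu$ be the $L^2(\nu)$-projection onto $\mathbb P_\ell$.

**Lemma 5.1.** *If $B\ne0$ and $\mathcal D\ne0$, there is a compactly supported probability measure $\nu$ with bounded density such that*
$$
s(\nu):=\int\mathcal D(\pi_\nu B-B)\,d\nu\ne0 .
$$

*Proof.* Let $\mathcal Y=(y_j)$ be a unisolvent set of $\dim\mathbb P_\ell$ nodes, with Lagrange basis $(q_j)$. Let $f_{\mathcal Y}$ be the interpolant of $B$, minus $B$. It has degree $\ell+1$ and vanishes at the nodes. Differentiating these conditions as $y_j$ moves with velocity $w$, we find
$$
\dot f_{\mathcal Y}=-\big(\nabla f_{\mathcal Y}(y_j)\cdot w\big)\,q_j . \tag{14}
$$

The vectors $\nabla f_{\mathcal Y}(y_j)$ are rational functions of $\mathcal Y$, and relabeling the nodes permutes them. If one vanished identically, all would. By (14), $f_{\mathcal Y}$ would then be locally independent of $\mathcal Y$, and so would vanish on an open set. This is impossible. Hence all these vectors are nonzero for generic $\mathcal Y$.

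Suppose that $\mathcal Df_{\mathcal Y}=0$ for every $\mathcal Y$. At a generic $\mathcal Y$, (14) gives $\mathcal Dq_j=0$ for all $j$. But a nonzero operator of order $p+1\le\ell$ cannot annihilate $\mathbb P_\ell$. So $\mathcal Df_{\mathcal Y}\ne0$ for some $\mathcal Y$. This polynomial lies in $\mathbb P_\ell$, and is therefore nonzero at some node.

Give all nodes positive mass, with nearly all the mass at that node. For this atomic measure, $\pi_\nu B-B=f_{\mathcal Y}$ and $s(\nu)\ne0$. Spreading each atom over a small ball preserves $s(\nu)\ne0$. ∎

**Lemma 5.2.** *Suppose that $B\ne0$ and $\mathcal D\ne0$. For all $0<\delta<\lambda$, there is a continuous, compactly supported $\phi$ with*
$$
\int\phi=0,\qquad\|\phi\|_\infty\le\delta,\qquad\|\phi\|_{L^2}\le\delta,\qquad S_x(\lambda+\phi)\ne0 .
$$

*Proof.* *Step 1: a large perturbation.* Take $\nu$ from Lemma 5.1. Translation preserves $s(\nu)$, because $B(\cdot-y)-B\in\mathbb P_\ell$. Dilation multiplies $s(\nu)$ by a positive factor. Form a large cube from $n^d$ cubes of volume $1/\lambda$, and place a small copy of $\nu$ at the center of each. Let $\varrho$ be the density of these copies inside the large cube, and let $\varrho=\lambda$ outside. Then $\int(\varrho-\lambda)=0$, and $\varrho$ is admissible with a constant independent of $n$.

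If the copies are small enough, every stencil centered on a copy equals that copy, at every level. Denote the copy again by $\nu$. On it we have $e^\varrho=\nabla(\pi_\nu B-B)$. This is a polynomial of degree at most $\ell$, so all later fits are exact, and $\zeta^\varrho=\mathcal D(\pi_\nu B-B)$ on the copy. By (12), $\zeta^\varrho$ vanishes beyond a bounded distance from the large cube. Hence
$$
S_x(\varrho)=n^ds(\nu)+O(n^{d-1}),
$$
which is nonzero for large $n$.

Let $\psi$ be the convolution of $\varrho-\lambda$ with a narrow Gaussian, and put $\varrho_t=\lambda+t\psi$. Convolution and convex combination preserve admissibility with a given constant. By (13), we can choose the Gaussian and $t_0\in(0,1)$ so that $S_x(\varrho_{t_0})\ne0$. Note that $\varrho_t\ge(1-t_0)\lambda$ for $0\le t\le t_0$.

*Step 2: analyticity in $t$.* Let $\mathcal H$ be the class of functions of $(t,y)\in[0,t_0]\times\mathbb R^d$ with a bounded holomorphic extension to a complex neighborhood of some uniform width. It contains $\varrho_t(y)$. The stencil radius $\sigma=\sigma_k(t,y)$ solves
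$$
\sigma^d\int_{|w|_{g_k}\le1}\varrho_t(y+\sigma w)\,dw=1 .
$$
For real arguments, $\sigma$ is bounded above and below, and the $\sigma$-derivative of the left side is bounded below. The implicit function theorem therefore gives $\sigma_k\in\mathcal H$.

The same substitution expresses the normal equations of each fit by integrals over a fixed ellipsoid, with a uniformly invertible Gram matrix. Thus $e^{\varrho_t}\in\mathcal H$, and each $G_k^{\varrho_t}$ preserves $\mathcal H$. It follows that $\zeta^{\varrho_t}\varrho_t\in\mathcal H$.

For real $t$, (12) bounds this integrand by $Ce^{-c|y|^2}$. We apply the two-constants theorem [15] in the variable $t$. On a neighborhood of $[0,t_0]$ where the segment has harmonic measure at least $1/2$, it gives the bound $Ce^{-c|y|^2/2}$. Hence $S_x(\varrho_t)$ is analytic in $t$ near $[0,t_0]$.

*Step 3: a small perturbation.* This analytic function is nonzero at $t_0$, so it is nonzero for arbitrarily small $t>0$. Choose such a $t$ for which both norms of $t\psi$ are at most $\delta/2$. Cut $t\psi$ off far from the origin, and restore its zero integral with a small multiple of a fixed bump function. By (13), the resulting $\phi$ has the required properties. ∎

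### 5.2 Passage from the samples to the model

Fix $L>R$. A *cell* is a cube $Q=x_Q+h[-L,L)^d$, and its *enlargement* is $x_Q+h[-L-R,L+R]^d$. Put
$$
W_Q=\frac{h^{p-\ell}}{\mathfrak K}\sum_{x_i\in Q}\zeta_i .
$$
By (9), $W_Q$ has bounded second moment. If the cells form a grid, then
$$
Z=h^{\ell-p+d}\sum_QW_Q . \tag{15}
$$

**Lemma 5.3.** *For each $N$, let $Q$ be a cell whose enlargement lies in $\Omega$, and let the sampling density $\rho_N$ take values in $[\rho_-,\rho_+]$. Suppose that $x_Q\to x$ and that $\rho_N(x_Q+hy)\to\varrho(y)$ uniformly on $[-L-R,L+R]^d$, where $\rho_-\le\varrho\le\rho_+$ on $\mathbb R^d$. Then, with the model taken at $x$,*
$$
\mathbb E\,\Big|W_Q-\int_{[-L,L]^d}\zeta^\varrho\varrho\,dy\Big|\to0 .
$$

*Proof.* We may assume that $C_1$ was chosen so that a ball of radius $C_1$ has volume at least $1/\rho_-$. The continuum stencils then have Euclidean radius at most $C_2$, so $\zeta^\varrho(y)$ depends only on $\varrho$ within distance $R$ of $y$.

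Put $y_j=(x_j-x_Q)/h$. On the enlarged cube, the measure $\mathfrak K^{-1}\sum_j\delta_{y_j}$ has mean density $\rho_N(x_Q+hy)$. Its integrals against bounded functions have variance $O(1/\mathfrak K)$. It therefore converges weakly to $\varrho\,dy$ in probability. By passing to subsequences, we may assume that it converges almost surely and that $\mathcal G$ eventually holds.

Suppose that $y_i\to y$. By (10), the rescaled level-$k$ distances converge uniformly to $g_k(x)$-distances. Since $\varrho>0$, the stencil of $i$ eventually contains all samples in any concentric $g_k(x)$-ball smaller than the support of $\nu_{k,y}$, and none outside any larger one. Its uniform measure thus converges weakly to $\nu_{k,y}$.

The normal equations now give the following. If $f$ is continuous and $f_j-f(y_j)\to0$ uniformly on the stencil, then $h(G_kf)_i\to(G_k^\varrho f)(y)$. Apply this at the $p+1$ levels, on cubes that shrink by $C_2$ each time. Together with (8), it shows that
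$$
h^{p-\ell}\zeta_i-\zeta^\varrho(y_i)\to0
$$
uniformly over $x_i\in Q$. This proves convergence in probability. The bounded second moments give convergence in mean. ∎

Since the lemma applies to every sequence of cells, the convergence in the applications below is uniform over the cells.

Both of our lower bounds use the following construction. Let $\rho_0$ be a continuous density with $\rho_-<\rho_0<\rho_+$. Let $\delta>0$ be smaller than the distance from its range to $\rho_\pm$. Take $\phi$ from Lemma 5.2 at $x^*$, with $\lambda=\rho_0(x^*)$.

The quantities $g_k,B,\Lambda$ and $\rho_0$ are continuous in $x$. Hence so are the stencil measures of $\rho_0(x)+\phi$, in total variation, and so is $S_x(\rho_0(x)+\phi)$. After changing the sign of $\mathbf v$ if necessary, there are $s>0$ and a closed cube $V$ about $x^*$, interior to $\Omega$, such that
$$
S_x(\rho_0(x)+\phi)\ge3s,\qquad x\in V. \tag{16}
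$$

Choose $L$ so that $\phi$ is supported in $(-L+R,L-R)^d$. Let $\mathcal Q$ be the set of grid cells contained in $V$, so that $|\mathcal Q|\asymp h^{-d}$. For $Q\in\mathcal Q$, define its *core* and its perturbation by
$$
Q'=x_Q+h(-L+R,L-R)^d,\qquad\phi_Q(x)=\phi\big((x-x_Q)/h\big).
$$
The enlargement of a cell meets no core of another cell. Also, $\zeta^{\rho_0(x)+\phi}$ vanishes outside $[-L,L]^d$. From now on, constants may also depend on $\rho_0$ and $\delta$.

### 5.3 The main results

**Theorem 5.1.** *Let Assumptions 4.1 and 5.1 hold. Let $\rho_0$ be a continuous density with $\rho_-<\rho_0<\rho_+$, and let $\delta>0$.*

*(a) There are $c>0$ and continuous densities $\rho_N$ with $\|\rho_N-\rho_0\|_\infty\le\delta$ under which, with probability tending to one,*
$$
\|\sin\Theta\|_2\ge c\,h^{\ell-p}.
$$

*(b) There is a single continuous density $\rho$ with $\|\rho-\rho_0\|_\infty\le\delta$ under which $\|\sin\Theta\|_2\ge h^{\ell-p}/\log N$ with probability tending to one along a subsequence of $N$.*

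*Proof.* We may take $\delta$ as small as the construction requires.

(a) Let $\rho_N=\rho_0+\sum_{Q\in\mathcal Q}\phi_Q$. By Lemma 5.3, $W_Q-S_{x_Q}(\rho_0(x_Q)+\phi)\to0$ in mean for $Q\in\mathcal Q$. For every other cell whose enlargement lies in $\Omega$, the limiting density is constant, so $W_Q\to0$ in mean. Only $O(h^{1-d})$ further cells meet $\Omega$. By (15) and (16),
$$
h^{p-\ell}Z\longrightarrow(2L)^{-d}\int_VS_x(\rho_0(x)+\phi)\,dx>0
$$
in mean. Now apply (11).

(b) Put $\rho^{(0)}=\rho_0$ and $N_0=1$. For $j\ge1$, apply (a) to $\rho^{(j-1)}$ with tolerance $2^{-j}\delta/N_{j-1}$. This gives $N_j>N_{j-1}$ and a continuous density $\rho^{(j)}$ under which the bound in (b) holds at $N=N_j$ with probability at least $1-1/j$. The uniform limit $\rho$ satisfies $\|\rho-\rho^{(j)}\|_\infty\le2^{-j}\delta/N_j$. Hence the laws of $N_j$ samples from $\rho$ and from $\rho^{(j)}$ differ by $O(2^{-j})$ in total variation. ∎

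For a prescribed density, we use the Kolmogorov–Rogozin inequality [14] in the following form. Suppose that each of $n$ independent random variables puts mass at most $1-\theta$ on every interval of a given length. Then their sum puts mass at most $C/\sqrt{n\theta}$ on every interval of that length, where $C$ is an absolute constant.

**Theorem 5.2.** *Let Assumptions 4.1 and 5.1 hold, with $\mathfrak K=O(\log N)$. Let the samples have any fixed continuous density $\rho_0$ with $\rho_-<\rho_0<\rho_+$. Then there is $c>0$ such that, for every $\epsilon>0$, with probability tending to one,*
$$
\|\sin\Theta\|_2\ge N^{-(\ell-p)/d-1/2-\epsilon}
$$
*and*
$$
\max_i|\tilde z_i^{(k)}-z_i^{(k)}|\ge c\,h^{\ell+1-k},\qquad2\le k\le p .
$$

*Proof.* Let $\epsilon<1$. Since $\mathfrak K=O(\log N)$, we can choose $\delta$ in the construction so small that $\exp(2\delta^2\mathfrak K/\rho_-)\le N^\epsilon$.

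Let $\mathcal F$ record the position of each sample outside the cores and, for each other sample, only the core that contains it. By (9), the variables $W_Q$ with $Q\in\mathcal Q$ are independent given $\mathcal F$. The remaining $W_Q$ are $\mathcal F$-measurable.

Let $\mathbb P$ denote sampling from $\rho_0$, and let $\mathbb P_Q$ denote sampling from $\rho_0+\phi_Q$. Since $\phi_Q$ is supported in $Q'$ and has integral zero, the two measures agree on $\mathcal F$. Let $n_Q$ be the number of samples in $Q'$, and put $m_Q=\int_{Q'}\rho_0$. Call $Q\in\mathcal Q$ *active* if
$$
\mathbb P(W_Q\le s\mid\mathcal F)\ge\tfrac12,\qquad
\mathbb P_Q(W_Q\ge2s\mid\mathcal F)\ge\tfrac12,\qquad
n_Q\le2Nm_Q .
$$
By Lemma 5.3, (16) and Markov's inequality, the first two conditions hold with probability $1-o(1)$, uniformly in $Q$. So does the third, because $Nm_Q\asymp\mathfrak K\to\infty$. With probability tending to one, at least half of the cells in $\mathcal Q$ are therefore active. We condition on such a value of $\mathcal F$.

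For an active cell, the conditional likelihood ratio of $\mathbb P_Q$ to $\mathbb P$ has second moment
$$
\Big(1+\frac1{m_Q}\int\frac{\phi_Q^2}{\rho_0}\Big)^{n_Q}\le\exp\Big(\frac{2Nh^d\delta^2}{\rho_-}\Big)\le N^\epsilon .
$$
The Cauchy–Schwarz inequality then gives
$$
\mathbb P(W_Q\ge2s\mid\mathcal F)\ge\theta:=\tfrac14N^{-\epsilon}. \tag{17}
$$

An interval of length $s/2$ cannot meet both $(-\infty,s]$ and $[2s,\infty)$. So for an active cell, $W_Q$ puts mass at most $1-\theta$ on every such interval. By the Kolmogorov–Rogozin inequality,
$$
\mathbb P\Big(\Big|\sum_QW_Q\Big|\le h^{-d/2}N^{-\epsilon}\ \Big|\ \mathcal F\Big)
\le C\,\frac{1+h^{-d/2}N^{-\epsilon}}{\sqrt{h^{-d}\theta}}\longrightarrow0 .
$$
By (11) and (15), $\|\sin\Theta\|_2\ge ch^{\ell-p+d/2}N^{-\epsilon}$ with probability tending to one. Since $h^d=\mathfrak K/N$ and $\mathfrak K\to\infty$, the first claim follows.

For the second claim, take $\epsilon=1/2$. By (17) and conditional independence, some cell has $W_Q\ge2s$ with probability tending to one. On $\mathcal G$ this cell contains $O(\mathfrak K)$ samples, so $\max_i|\zeta_i|\ge ch^{\ell-p}$.

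This last conclusion used only (8), (9), $B_{x^*}\ne0$ and $\mathcal D_{x^*}\ne0$. Now let $\zeta_i$ be instead the error in the computed value of $\partial_1^ku(x_i)$, where $2\le k\le p$. By (6), the same properties hold with $k-1$ in place of $p$ and with $\mathcal D_x=\partial_1^k$. Hence the largest of these errors is at least $ch^{\ell+1-k}$. ∎

## 6 Examples

### 6.1 Exponential solutions

Let $u=e^{b\cdot x}$ with $b\ne0$. Take the linear ansatz used in [1], which consists of all affine vector fields in $(x,u)$. For $d=b=1$, this is the first example of that paper. We verify Assumption 5.1 on any box, for all $d$ and all $1\le p<\ell$.

The generator $X_{\mathbf c}=b\cdot\nabla_x+|b|^2u\,\partial_u$ is a symmetry, and $\xi_{\mathbf c}=b\ne0$.

Take $X_{\mathbf v}=u\,\partial_u$, and put $\mathbf b=(b^J)_{|J|\le p}$. The prolongation of $X_{\mathbf v}$ is $(0,u\mathbf b)$, and $DF_p=u\,\mathbf b\,b^\top$. By (3),
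$$
\omega=\frac{u\,\mathbf b}{1+u^2|b|^2|\mathbf b|^2},
$$
which has a nonzero coordinate of order $p$.

Finally, the graph of $u$ is a cylinder over a plane curve. Thus $B_x(\xi)=\beta(u(x))(b\cdot\xi)^{\ell+1}$, where $\beta$ is real analytic on $\mathbb R$. As $u\to0$, the tangent plane tilts by $O(u)$, so $\beta(u)=u/(\ell+1)!+O(u^2)$. The zeros of $\beta$ are therefore isolated, and $B_x\ne0$ for almost every $x$.

For $\ell>d$, these examples meet the hypotheses under which (1) and (2) are stated. The manifolds are analytic graphs with bounded slopes. By Lemma 4.1(c) and the proof of Theorem 4.1, the spectral gap dominates the perturbation. We read the hypothesis $\|\mathbf P\|_2=O(1)$ of [1] after division by $\sqrt N$, in agreement with the proof given there. Uniform sampling on $\Omega$ and uniform sampling on $\mathscr S^{(0)}$ both have positive Lipschitz densities, so Theorems 4.2 and 5.2 cover either meaning of "uniform".

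### 6.2 Exact exponents

The table lists exponents $a$ for which the nullspace error is $N^{-a+o(1)}$ when $\mathfrak K$ is a large multiple of $\log N$. The solution is $e^x$ for $d=1$ and $e^{t+x}$ for $d=2$. The worst-case column follows from Theorems 4.1 and 5.1(a). The uniform column follows from Theorems 4.2 and 5.2.

| Equation | $d$ | $p$ | $\ell$ | Stated in (2) | Worst bounded density | Uniform sampling |
|---|---|---|---|---|---|---|
| $u'=u$ | 1 | 1 | 4 | $3$ | $3$ | $7/2$ |
| $u''=u$ | 1 | 2 | 3 | $2$ | $1$ | $3/2$ |
| $u_t=u_x$ | 2 | 1 | 4 | $1$ | $3/2$ | $2$ |
| $u_t=u_{xx}$ | 2 | 2 | 3 | $1/2$ | $1/2$ | $1$ |
| $u_t=u_{xxx}$ | 2 | 3 | 4 | $1$ | $1/2$ | $1$ |
| $u_t=u_{xxxx}$ | 2 | 4 | 5 | $3/2$ | $1/2$ | $1$ |

## 7 Summary and discussion

For nondegenerate scalar solutions, $p<\ell$ and stencils of at least logarithmic size, the worst-case error of iterated GMLS prolongation is of exact order $(\mathfrak K/N)^{(\ell-p)/d}$. Neither further refinement of the frames nor larger stencils improves this order. Raising the degree by $p$ removes the loss, and requires no smoothness beyond that assumed in [1].

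Up to logarithms, the bound (2) differs from the worst-case rate in two opposite ways. It contains an unnecessary factor $N$, and it omits a factor $N^{p/d}$. The first compensates for the second when $p\le d$, which is the case in every experiment of [1]. The discrepancy first appears for a single solution of a second-order ordinary differential equation, or of a third-order equation in two variables.

Our lower bounds are specific to this algorithm and do not restrict other estimators. We have not treated $p\ge\ell$, or the bounded stencils and product grids used in the experiments of [1]. For a fixed smooth density, we have identified the exponent only when $d\le2$ and $\ell-p$ is odd. In the other cases it lies between $(\ell-p)/d$ and $(\ell-p)/d+1/2$, and its value remains open.
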